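# A SHORT PROOF THAT THE ASYMMETRIC 2-PATH-BRIDGE INEQUALITIES INDUCE FACETS OF THE DIRECTED GENERAL ROUTING POLYHEDRON

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ávila, Corberán, Plana, and Sanchis introduced the Asymmetric 2-Path-Bridge inequalities for the Directed General Routing Problem and showed that they are valid and facet-inducing. We give a short, self-contained proof of this result under their hypotheses, for all path lengths $n_1,n_2\ge 2$ and every lifting order. Validity follows from the signs of the net flows along the two paths. For the facet property, we normalize an equation of the face so that it vanishes on the two backward paths, and then read off its other coefficients. No matrix rank, dimension formula, or general lifting theorem is needed.

**Key Words:** Directed General Routing Problem, Stacker Crane Problem, Path-Bridge inequalities, facets.

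## 1 Introduction

The Directed General Routing Problem (DGRP) asks for a cheapest closed walk through prescribed vertices and arcs of a directed graph. The Stacker Crane Problem and the Directed Rural Postman Problem are among its special cases.

Cornuéjols, Fonlupt, and Naddef [3] introduced the path inequalities for the Graphical Traveling Salesman Problem. Letchford [5] generalized them to the Path-Bridge inequalities of the undirected General Routing Problem, and Corberán, Romero, and Sanchis [2] treated mixed graphs. Ávila, Corberán, Plana, and Sanchis [1] carried these and other known families over to the DGRP. They also found a new family, the Asymmetric 2-Path-Bridge (A2PB) inequalities. Their main new polyhedral result is that these inequalities are valid and facet-inducing [1, Theorems 6 and 7]. This is the result proved here. We know of no earlier proof other than theirs.

In [1], validity is argued by comparing a shortest tour with some tours shown in a figure. The facet proof uses a dimension formula and a theorem that lifts facets from a shrunk graph, both proved by analogy with [2]. It then requires a block matrix with $n_1+n_2+3$ rows to have full rank, which is left to the reader. We replace the classification of tours by a sign test on two integers, and the dimension and rank arguments by a normalization that reduces any equation of the face to zero.

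Several ingredients are borrowed. The semitours (7), the replacement of the backward bridge arc by a path, and the shrinking observation in Lemma 1 come from [1], and we verify all of them. Configurations go back to Naddef and Rinaldi [6], and sequential lifting to Padberg [8] and Wolsey [9]. Recognizing a facet from the equations it satisfies is a standard method [7]. So is the use of flow equations to normalize coefficients (see, for instance, Kaibel and Stephan [4]).

Section 2 fixes the notation. Section 3 defines the inequalities and contains the proofs.

## 2 Problem definition and notation

Let $G=(V,A)$ be a strongly connected directed graph, $A_R\subseteq A$ its required arcs, and $V_R\subseteq V$ its required vertices, which include the ends of the required arcs. We do not assume $V_R=V$. The *R-sets* are the vertex sets of the connected components of $(V_R,A_R)$, ignoring directions. We write $\delta^+(S)$ and $\delta^-(S)$ for the sets of arcs leaving and entering $S$, and $x(F)=\sum_{e\in F}x_e$. A vector $x$ *uses* arc $e$ if $x_e>0$. Arcs and walks are identified with their incidence vectors.

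Following [1], a *semitour of $G$* is a vector $x\in\mathbb Z_+^A$ such that

$$x(\delta^+(v))-x(\delta^-(v))=|A_R\cap\delta^-(v)|-|A_R\cap\delta^+(v)|\qquad\forall v\in V,\tag{1}$$

$$x(\delta^+(S))\ge 1\qquad\text{whenever $S$ splits no R-set and contains some, but not all, of them.}\tag{2}$$

The convex hull of the semitours is denoted by DGRP($G$).

The *gradient* of a function $\pi:V\to\mathbb R$ is the vector with entry $\pi(v)-\pi(u)$ on each arc $(u,v)$. The gradients are exactly the linear combinations of the left-hand sides of (1).

## 3 Asymmetric 2-Path-Bridge inequalities

### The configuration

An *A2PB configuration* consists of integers $n_1,n_2\ge2$ and a partition of $V$ into *blocks* $M_0$, $M_Z$, and $M^i_j$, for $i=1,2$ and $1\le j\le n_i$. The blocks $M^i_j$ are called *inner*, and the sequence $M_0,M^i_1,\dots,M^i_{n_i},M_Z$ is called *path $i$*. The hypotheses are the following:

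- every block induces a strongly connected subgraph;
- each of the sets $M_0\cup M_Z$ and $M^i_j$ contains an R-set and splits none;
- consecutive blocks of each path are joined by arcs in both directions;
- the required arcs from $M_0$ to $M_Z$ outnumber those from $M_Z$ to $M_0$ by exactly one.

The graph $G_{\mathcal C}$ has the blocks as nodes. It has one arc $(M,M')$, with $M\ne M'$, whenever $G$ has an arc from $M$ to $M'$. A *semitour of $G_{\mathcal C}$* is a nonnegative integer vector $y$ on its arcs such that

**(S1)** outflow minus inflow is $1$ at $M_Z$, $-1$ at $M_0$, and $0$ at the inner nodes;

**(S2)** ignoring directions, the arcs used by $y$ connect every inner node to $M_0$ or $M_Z$.

These are conditions (1) and (2) for the shrunk instance. Given $x\in\mathbb Z_+^A$, let $x_{\mathcal C}$ be the vector whose entry on $(M,M')$ is the sum of $x$ over the arcs from $M$ to $M'$.

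**Lemma 1** *If $x$ is a semitour of $G$, then $x_{\mathcal C}$ is a semitour of $G_{\mathcal C}$. Conversely, if $x\in\mathbb Z_+^A$ and $x_{\mathcal C}$ is a semitour of $G_{\mathcal C}$, then $x$ can be completed to a semitour of $G$ by adding arcs inside the blocks.*

**Proof:** Summing (1) over each block gives (S1). Applying (2) to unions of inner blocks gives (S2).

Conversely, by (S1), the errors in (1) sum to zero over each block, so they can be corrected by adding directed paths inside it. Add also a closed walk through all the vertices of each block. The used arcs and the required arcs now connect $V$. A set $S$ as in (2) is crossed by no required arc, so it is crossed by a used one. Since (1) gives $x(\delta^+(S))=x(\delta^-(S))$, condition (2) follows. ♦

### The inequality

Let $F_i$ be path $i$ traversed forward, from $M_0$ to $M_Z$, and let $B_i$ be the same path traversed backward. For $g\in F_i$, let $\bar g\in B_i$ be the opposite arc. Put $w_1=n_2-1$, $w_2=n_1$, and

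$$c_0=n_1w_1+n_2w_2=2n_1w_1+w_2.\tag{3}$$

The arcs of $G_{\mathcal C}$ are of four kinds, of which the first two form the *skeleton*. Their costs are those of [1].

1. *Path arcs.* The first arc of $F_i$ costs $w_i$ and its other arcs cost $0$. The last arc of $B_i$ costs $0$ and its other arcs cost $w_i$. Thus
$$c(F_i)=w_i,\qquad c(B_i)=n_iw_i,\qquad c_g+c_{\bar g}=w_i\quad\forall g\in F_i.\tag{4}$$

2. *Bridge arcs.* The arc $(M_0,M_Z)$ costs $0$. The arc $(M_Z,M_0)$, if present, costs $n_1w_1$.

3. *Chords.* These are the remaining arcs with both ends on one path. A chord costs as much as a shortest skeleton path from its tail to its head.

4. *Cross arcs.* These join inner nodes of different paths, and are lifted in an arbitrary order $a_1,\dots,a_h$. Let $Y_k$ be the set of semitours that use $a_k$ and otherwise only skeleton arcs and $a_1,\dots,a_{k-1}$. The cost of $a_k$ is the largest value for which some member of $Y_k$ costs $c_0$, that is,
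$$c_{a_k}=\max_{y\in Y_k}\ \frac{c_0-\sum_{e\ne a_k}c_ey_e}{y_{a_k}}.\tag{5}$$

**Note 1** The maximum in (5) exists and is a positive rational. Assume this for the earlier cross arcs, and let $a_k$ lead from path $i$ to path $j$. Walk from $M_Z$ backward to $M^i_1$, forward to the tail of $a_k$, through $a_k$, forward to $M^j_{n_j}$, and backward to $M_0$. This is a member of $Y_k$ with ratio $c_0-n_iw_i-(n_j-1)w_j=w_j\ge1$. The numerators in (5) are at most $c_0$ and are integer multiples of a fixed rational, so the ratio takes only finitely many values $\ge1$.

An arc of $G$ gets cost $0$ if it lies inside a block, and the cost of its image in $G_{\mathcal C}$ otherwise. Hence $cx=cx_{\mathcal C}$. The *A2PB inequality* is

$$cx\ \ge\ c_0=n_1(n_2-1)+n_1n_2.\tag{6}$$

### Validity

**Theorem 1** *For every A2PB configuration and every lifting order, inequality (6) is valid for DGRP($G$).*

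**Proof:** By Lemma 1, it is enough to show that $cy\ge c_0$ for each semitour $y$ of $G_{\mathcal C}$. Replace every chord by a shortest skeleton path, and then every copy of $(M_Z,M_0)$ by $B_1$. This leaves a semitour of the same cost. If it uses a cross arc, take the largest $k$ such that it uses $a_k$. Then $y\in Y_k$, and (5) gives $cy\ge c_0$.

Otherwise $y$ uses only path arcs and $(M_0,M_Z)$. By (S1), the net backward flow $f_i=y_{\bar g}-y_g$ is the same for all $g\in F_i$, and $f_1+f_2\ge1$.

- If $f_1<0$, then $f_2\ge2$, so $cy\ge 2c(B_2)>c_0$.
- If $f_2<0$, then $f_1\ge2$, so $cy\ge 2c(B_1)+c(F_2)=c_0$.
- If $f_1,f_2\ge0$, we show that each path $i$ contributes at least $n_iw_i$, so that $cy\ge c_0$. For $f_i>0$ this holds because $y\ge B_i$. For $f_i=0$, each of the $n_i+1$ pairs $g,\bar g$ is either unused or contributes at least $w_i$. At most one pair is unused, since the nodes between two unused pairs would violate (S2). ♦

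### The facet property

Call a semitour *tight* if it costs $c_0$. The vectors

$$y^g=B_1+B_2+F_i-g-\bar g\quad(g\in F_i,\ i=1,2),\qquad y^*=2B_1+F_2\tag{7}$$

satisfy (S1). They satisfy (S2) because each path is interrupted at most once. By (3) and (4), they are tight.

**Lemma 2** *Every arc $e$ of $G_{\mathcal C}$ is used by a tight semitour whose other arcs are path arcs or, if $e=a_k$, skeleton arcs and arcs among $a_1,\dots,a_{k-1}$.*

**Proof:** Every path arc is used by some $y^g$. For the bridge arcs, take $B_1+B_2+(M_0,M_Z)$ and $B_1+F_2+(M_Z,M_0)$. For a cross arc, take a maximizer in (5).

If $e$ is a chord of path $i$, choose $g\in F_i$ outside the segment between its ends. The semitour $y^g$ traverses this segment in both directions, and we replace the traversal from the tail to the head of $e$ by $e$ itself. The result is a semitour of cost at most $c_0$, so it is tight by Theorem 1. ♦

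**Theorem 2** *For every A2PB configuration and every lifting order, inequality (6) is facet-inducing for DGRP($G$).*

**Proof:** By Lemma 1, $G$ has a tight semitour, obtained from $y^*$, and a non-tight one, obtained from $B_1+B_2+F_1$. So (6) induces a nonempty proper face.

Let $d\in\mathbb R^A$ be such that $dx$ is constant on this face. We will reduce $d$ to zero by subtracting gradients and a multiple of $c$, operations that keep $dx$ constant on the face. This will show that every equation of the face follows from (1) and $cx=c_0$. The face then has codimension one in DGRP($G$), as required.

*Inside the blocks.* Adding a closed walk inside a block to a tight semitour leaves it tight, so all such walks have $d$-length $0$. Fix a root in each block. All walks within the block from the root to a vertex $v$ have the same $d$-length $\pi(v)$, since one return path closes them all. After subtracting the gradient of $\pi$, we have $d=0$ inside the blocks.

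Each arc of $G_{\mathcal C}$ is used by a tight semitour, and Lemma 1 lets us assign its traversals to any of the corresponding arcs of $G$. These arcs therefore have equal $d$-values. Thus $d$ can be regarded as a vector on $G_{\mathcal C}$, and $dy$ has the same value $d_0$ for all tight semitours $y$ of $G_{\mathcal C}$.

*On the paths.* Since $c(B_2)-c(B_1)=w_2\ne0$, we can subtract a multiple of $c$ to obtain $d(B_1)=d(B_2)$. The $d$-length of the backward route from $M_Z$ to a block is now well defined, even for $M_0$. Subtracting the gradient of this function, taken constant on each block, makes $d$ vanish on every arc of $B_1$ and $B_2$. The semitours (7) now give

$$d(F_2)=d_0,\qquad d(F_i)-d_g=d_0\quad\forall g\in F_i,\ i=1,2.$$

For $i=2$ this says that $d_g=0$ for all $g\in F_2$, and hence $d_0=0$. For $i=1$ it then says that each of the $n_1+1\ge2$ numbers $d_g$ equals their sum, so they too are zero.

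*On the other arcs.* Take the bridge arcs, the chords, and $a_1,\dots,a_h$, in this order. For each such arc $e$, Lemma 2 gives a tight semitour $y$ that uses $e$ and otherwise only arcs on which $d$ is already known to vanish. Then $0=dy=d_ey_e$, so $d_e=0$. Hence $d=0$. ♦

## 4 Conclusions

We have proved from the definitions that the A2PB inequalities of [1] are valid and facet-inducing. The proof also explains their asymmetric coefficients. Identity (3) makes $y^*$ tight together with the semitours $y^g$. The same identity gives the two backward paths different costs, which is what allows an equation of the face to be normalized to zero on both of them.

## References

[1] T. Ávila, Á. Corberán, I. Plana, and J.M. Sanchis. The stacker crane problem and the directed general routing problem. *Networks*, 65:43–55, 2015. Theorem numbers and comments refer to the preprint of October 23, 2014.

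[2] Á. Corberán, A. Romero, and J.M. Sanchis. The mixed general routing polyhedron. *Mathematical Programming*, 96:103–137, 2003.

[3] G. Cornuéjols, J. Fonlupt, and D. Naddef. The traveling salesman problem on a graph and some related integer polyhedra. *Mathematical Programming*, 33:1–27, 1985.

[4] V. Kaibel and R. Stephan. On cardinality constrained cycle and path polytopes. arXiv:0710.3036, 2007.

[5] A.N. Letchford. New inequalities for the general routing problem. *European Journal of Operational Research*, 96:317–322, 1997.

[6] D. Naddef and G. Rinaldi. The symmetric traveling salesman polytope and its graphical relaxation: Composition of valid inequalities. *Mathematical Programming*, 51:359–400, 1991.

[7] G.L. Nemhauser and L.A. Wolsey. *Integer and Combinatorial Optimization*. Wiley, New York, 1988.

[8] M.W. Padberg. On the facial structure of set packing polyhedra. *Mathematical Programming*, 5:199–215, 1973.

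[9] L.A. Wolsey. Facets and strong valid inequalities for integer programs. *Operations Research*, 24:367–372, 1976.
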